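# On the Realizability of Spatially Localized Dependence for Image Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially Localized Dependence (SLD) brings label correlations into Dice-optimal segmentation by pairing a network's probability map with a correlation kernel that depends only on distance. This presupposes that some random binary mask has these moments. We study when such a mask exists for the kernels $\exp(-(r/\theta)^\alpha)$, and find a transition at $\alpha=1$. For $\alpha<1$, the pairwise Fréchet bounds, which say that the logit is $\alpha$-Hölder, are sufficient up to a constant depending only on $\alpha$. This determines the largest usable bandwidth within a constant factor, for images and volumes of any size and for probabilities arbitrarily close to 0 or 1. For $\alpha=1$ no such constant exists: the largest realizable checkerboard perturbation has amplitude $\theta^{-3/2+o(1)}$, whereas the pairwise bounds allow order $\theta^{-1}$. For the Gaussian kernel used in SLD, every square of side $\theta/3$ contains at most four uncertain pixels, whatever the probability map.

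## 1 Introduction

A segmentation network reports a foreground probability for each pixel, and a decision rule turns these probabilities into a mask. RankSEG [1, 2] chooses the mask that maximizes the expected Dice score when labels are conditionally independent.

Wang and Dai [3] recently replaced independence with SLD. Their model keeps the network's probabilities and sets the correlation of two labels at distance $r$ to $\exp(-r^2/2\theta^2)$. The moments needed for prediction then reduce to one convolution, and the choice $\theta=300$ improves Dice on five benchmarks. Similar specifications have long been used for spatial binary data [4].

For binary labels, however, a positive definite kernel need not define a distribution, and deciding whether given first and second moments do is NP-complete in general [5]. For constant probabilities, it is classical that the Gaussian kernel is invalid in the continuum [6] and that the exponential kernel is valid [7]. Recent work on indicator variograms also assumes a constant mean [8]. For varying probabilities, Chaganty and Joe [9] settle special structures such as a first-order autoregressive chain, and exhibit correlation matrices that are incompatible with all marginals. These results do not say what happens on an image, where the probabilities vary from nearly 0 to nearly 1.

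We therefore ask: ***which probability maps can be combined with a given spatial correlation kernel?*** We answer this for the powered exponential family, which contains the SLD kernel.

- **Existence for $\alpha<1$.** Every map that satisfies the pairwise bounds with a constant factor to spare is realized exactly (Theorem 1). This is our main result.
- **Non-existence for $\alpha>1$.** At large bandwidths, no map with three consecutive uncertain pixels is realizable. A $384\times384$ image obeying SLD with $\theta=300$ has at most 64 uncertain pixels (Theorem 2).
- **A new exponent at $\alpha=1$.** The pairwise bounds can be too generous by a factor $\theta^{1/2-o(1)}$. We prove nearly matching bounds for checkerboard maps (Theorem 3).

## 2 Preliminaries

Let $V=\{x_1,\dots,x_d\}\subset\mathbb R^3$ be the pixel or voxel locations, and let $r_{ij}=|x_i-x_j|$. All probabilities are conditional on the image. Pixel $i$ is *uncertain* if $0<p_i<1$. Other pixels have zero covariance with every label and can be discarded. With $\sigma(z)=1/(1+e^{-z})$, write

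$$\bar p_i=1-p_i,\qquad \nu_i=\sqrt{p_i\bar p_i},\qquad h_i=\tfrac12\log(p_i/\bar p_i).$$

Thus $p_i=\sigma(2h_i)=\nu_ie^{h_i}$ and $\bar p_i=\nu_ie^{-h_i}$.

A pair $(p,\rho)$ is *realizable* if some random $Y\in\{0,1\}^d$ has $\mathbb EY_i=p_i$ and $\operatorname{Cov}(Y_i,Y_j)=\nu_i\nu_j\rho_{ij}$. We write $(p,\mathcal K)$ when $\rho_{ij}=\mathcal K(r_{ij})$, and study

$$\mathcal K_{\alpha,\theta}(r)=\exp(-(r/\theta)^\alpha),\qquad 0<\alpha\le2.$$

SLD with bandwidth $\theta$ [3, Assumption 1] uses $\mathcal K_{2,\sqrt2\theta}$. The letter $C$ denotes a constant that may change between lines.

### 2.1 Pairwise bounds

Every realization satisfies

$$\mathbb P(Y_i=1,Y_j=0)=\nu_i\nu_j\,(e^{h_i-h_j}-\rho_{ij}).\tag{1}$$

Nonnegativity gives the Fréchet bound $\rho_{ij}\le e^{-|h_i-h_j|}$ [9, 10]. For $\mathcal K_{\alpha,\theta}$ it reads

$$|h_i-h_j|\le(r_{ij}/\theta)^\alpha\quad\text{for all }i,j.\tag{2}$$

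Equivalently, $\theta\le\theta_F(p):=\min_{i\ne j}r_{ij}|h_i-h_j|^{-1/\alpha}$.

### 2.2 The correlation cone

The *correlation cone* $\mathcal C(V)$ consists of the matrices $\sum_{S\subseteq V}w_S\mathbf 1_S\mathbf 1_S^{\intercal}$ with $w_S\ge0$ [11]. It is a closed polyhedral cone. Intersecting sets shows that it is closed under entrywise products. A kernel on $\mathbb R^3\times\mathbb R^3$ belongs to $\mathcal C$ if its restriction to every finite $V$ belongs to $\mathcal C(V)$. Whenever a function of $(x,y,r)$ is used as a kernel, it is evaluated at $r=|x-y|$.

### 2.3 Challenges with varying probabilities and main ideas

***Challenges.*** For constant $p$, one can draw a random partition and give each cell an independent label. If $p$ varies, labels must differ within a cell, so the correlation comes to depend on $p$. This dependence must be cancelled exactly at every distance, although $h$ is only Hölder and has no prescribed bound.

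***Main ideas.*** We build the mask from coarse to fine scales by repeatedly painting random sets with 0 or 1, as in Matheron's dead leaves model [12]. An explicit choice of painting rates adds detail to $h$ while keeping the correlation a function of distance. The only requirement is that two rate kernels lie in $\mathcal C$. At each scale they are slowly varying multiples of a fixed kernel, and we prove that such multiples stay in $\mathcal C$.

## 3 Realizability for $\alpha<1$

**Theorem 1 (Pairwise bounds suffice up to a constant).** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For every finite $V\subset\mathbb R^3$, every $\theta>0$ and every $p\in(0,1)^V$ satisfying*

$$|h_i-h_j|\le c_\alpha(r_{ij}/\theta)^\alpha\quad\text{for all }i,j,$$

*the pair $(p,\mathcal K_{\alpha,\theta})$ is realizable.*

Consequently, a mask exists for every $\theta\le c_\alpha^{1/\alpha}\theta_F(p)$ and for no $\theta>\theta_F(p)$. The proof rests on the next two lemmas. All proofs are in Appendix A.

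### 3.1 Painting Dynamics

**Lemma 1 (Painting).** *Let $h_i(t)$ and $\rho_{ij}(t)$ be continuously differentiable on $[t_0,t_1]$, let $p_i=\sigma(2h_i)$, and let $\lambda(t)>0$ be continuous. Suppose that continuous paths $A(t),B(t)\in\mathcal C(V)$ satisfy*

$$A_{ii}=p_i(\lambda+\dot h_i),\qquad B_{ii}=\bar p_i(\lambda-\dot h_i),\tag{3}$$

$$\dot\rho_{ij}=-2\lambda\rho_{ij}+A_{ij}(\rho_{ij}+e^{-h_i-h_j})+B_{ij}(\rho_{ij}+e^{h_i+h_j})\quad(i\ne j).\tag{4}$$

*(a) If $(p,\rho)$ is realizable at $t_0$, then it is realizable at $t_1$.*

*(b) If all these quantities are constant in $t$, then $(p,\rho)$ is realizable.*

***Intuition.*** $A_{ij}$ is the rate at which pixels $i$ and $j$ are painted 1 together, and $B_{ij}$ is the rate at which they are painted 0 together. The diagonal entries steer the probabilities and the other entries steer the correlations.

### 3.2 Stability of the Correlation Cone

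Fix $N=15$. Call a smooth function $k:[0,\infty)\to(0,\infty)$ *admissible* if $k(r)=O(r^{-5})$ as $r\to\infty$, the ratios $k^{(n)}/k$ are bounded for $n\le N$, and

$$k''(r)-rk'''(r)>0\quad\text{for all }r\ge0.\tag{5}$$

For example, $e^{-r}$ is admissible.

**Lemma 2 (Stability).** *For every admissible $k$ and every $L>0$ there is $\varepsilon>0$ with the following property. Let $F(x,y,r)$ be smooth and positive on $\mathbb R^3\times\mathbb R^3\times[0,\infty)$, and symmetric in $x,y$. Suppose that*

*(i) all partial derivatives of $\log F$ of orders $1,\dots,N$ have absolute value at most $\varepsilon$;*

*(ii) $k(r)F(x,y,r)\le L(1+r)^{-5}F(x,x,0)$ whenever $r=|x-y|$.*

*Then $kF\in\mathcal C$.*

The lemma places no bound on $\log F$ itself. This is why Theorem 1 does not need probabilities bounded away from 0 and 1.

## 4 Obstructions for $\alpha\ge1$

### 4.1 The Gaussian Kernel

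The classical obstruction for constant $p$ is the triangle inequality for $1-\rho$ [6]. That inequality can fail when $p$ varies, but the following substitute holds for all marginals.

**Lemma 3 (Three-Pixel Inequality).** *Any three uncertain labels with $\rho_{12},\rho_{23}>0$ satisfy*

$$1-\frac{\rho_{13}}{\rho_{12}\rho_{23}}\le(\rho_{12}^{-2}-1)(\rho_{23}^{-2}-1).$$

**Theorem 2 (Non-existence).** *Consider a random mask on a subset of $\mathbb Z^2$.*

*(a) Let $1<\alpha\le2$. If the mask has correlation $\mathcal K_{\alpha,\theta}$ and three consecutive pixels of a row are uncertain, then $\theta$ is bounded by a constant depending only on $\alpha$. For the SLD bandwidth, the bound is $\theta<1.45$.*

*(b) Under SLD with any bandwidth $\theta$, every square of side $\theta/3$ contains at most four uncertain pixels. The number four cannot be reduced.*

Sixteen squares of side 100 cover a $384\times384$ image, which gives the bound of 64 stated in the introduction. A softmax output makes every pixel uncertain, so no label distribution has such an output as its marginals and satisfies SLD at $\theta=300$.

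### 4.2 The Exponential Kernel

At $\alpha=1$, constant maps are realizable at every bandwidth [7]. To measure how much variation is allowed, take $V=\{0,\dots,\lfloor\theta/4\rfloor\}^2$ and put $b_i=(-1)^{u+v}$ for $x_i=(u,v)$. Let $a^*(\theta)$ be the supremum of the $a\in[0,\frac12)$ for which $(\frac12+ab,\mathcal K_{1,\theta})$ is realizable.

**Theorem 3 (Critical exponent).** *There are absolute constants $c,C>0$ such that, for all large $\theta$,*

$$c\,\theta^{-3/2}\le a^*(\theta)\le C\,\theta^{-3/2}\sqrt{\log\theta}.$$

Neighboring pixels have $|h_i-h_j|\sim4a$ as $a\to0$. Hence some unrealizable maps satisfy (2) with a factor of order $\sqrt{\theta/\log\theta}$ to spare. Together, the three theorems show that **the pairwise bounds are sufficient up to a constant if and only if $\alpha<1$**.

## 5 Conclusion

For $\alpha<1$, realizability is governed, up to a constant, by the Hölder seminorm of the logit. The exponential kernel demands more regularity than the pairwise bounds reveal, and the Gaussian kernel at large bandwidth permits almost no uncertainty. We have not optimized $c_\alpha$, and our argument gives a small value. A factor $\sqrt{\log\theta}$ remains in Theorem 3, and we do not describe all realizable maps at $\alpha=1$.

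## Appendix A: Proofs

### A.1 Proof of Lemma 1

Triangulating $\mathcal C(V)$ gives continuous nonnegative weights $w_S(t)$ and $w'_S(t)$ that represent $A(t)$ and $B(t)$. Consider the Markov chain on $\{0,1\}^d$ that sets all labels in $S$ to 1 at rate $w_S$ and to 0 at rate $w'_S$.

Put $m_i=\mathbb EY_i$, $m_{ij}=\mathbb EY_iY_j$ and $\lambda_i=A_{ii}+B_{ii}$. For $i\ne j$, the forward equations give

$$\dot m_i=A_{ii}-\lambda_im_i,$$

$$\dot m_{ij}=A_{ii}m_j+A_{jj}m_i-(\lambda_i+\lambda_j)m_{ij}+A_{ij}(1-m_i-m_j+m_{ij})+B_{ij}m_{ij}.$$

Hence $\Sigma_{ij}=m_{ij}-m_im_j$ satisfies

$$\dot\Sigma_{ij}=-(\lambda_i+\lambda_j-A_{ij}-B_{ij})\Sigma_{ij}+A_{ij}(1-m_i)(1-m_j)+B_{ij}m_im_j.\tag{6}$$

By (3), $A_{ii}-\lambda_ip_i=2p_i\bar p_i\dot h_i=\dot p_i$, so $m=p$ solves the equation for the means. Moreover,

$$\lambda_i=\lambda+(p_i-\bar p_i)\dot h_i=\lambda-\dot\nu_i/\nu_i.$$

Substituting $m=p$ and $\Sigma_{ij}=\nu_i\nu_j\rho_{ij}$ into (6), and dividing by $\nu_i\nu_j$, therefore gives exactly (4).

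For (a), start the chain from a realization at $t_0$ and use uniqueness for linear differential equations. For (b), take any stationary law of the chain. The stationary moment equations have a unique solution, because $\lambda_i=\lambda>0$ and $A_{ij}+B_{ij}\le A_{ii}+B_{ii}=\lambda$. ∎

### A.2 A Local Reweighting Lemma

We first construct a random set whose two-point probabilities can be perturbed in any smooth direction.

Let $J$ be the arc of $\mathbb R/\mathbb Z$ running in the positive direction from one uniform point to an independent one. Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$, independently of $J$. For three independent copies of $(\omega,J)$, set

$$T_l=\{x:\omega_l\cdot x\bmod1\in J_l\},\qquad T=T_1\cap T_2\cap T_3.$$

Two points at distance $\zeta\le\frac12$ both lie in $J$ with probability $\frac12-\zeta(1-\zeta)$. Also, $|\omega\cdot(x-y)|$ is uniform on $[0,r]$. Thus, for $r\le\frac12$,

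$$\mathbb P(x,y\in T)=\tau(r):=(\tfrac12-\tfrac r2+\tfrac{r^2}3)^3>0.$$

Let $U=T\cap\{|x|\le\ell\}$, where the independent radius $\ell$ has a smooth density with compact support in $(\frac18,\frac14)$. Then $U\subset\mathbb B:=\{|x|\le\frac14\}$. With $v_0=\mathbb E\operatorname{vol}(U)$, define

$$Q_z^s(x,y)=\frac{\mathbb P(x,y\in z+sU)}{s^3v_0},\qquad f_z^s(x)=Q_z^s(x,x).$$

The function $f_z^s$ is smooth and supported in $z+s\mathbb B$.

Let $\chi(r)=(1-\frac32r+\frac12r^3)\mathbf 1(r\le1)$ be the normalized overlap volume of two balls of diameter 1. Integrating over the center of a ball shows that $\chi\in\mathcal C$. Likewise,

$$\int Q_z^s(x,y)\,dz=\kappa(r/s),\qquad\int f_z^s(x)\,dz=1,\tag{7}$$

where $\kappa(r)$ is proportional to $\tau(r)\,\mathbb E[\ell^3\chi(r/2\ell)]$. The function $\kappa$ is smooth on $[0,\infty)$, positive on $[0,\frac14]$ and zero beyond $\frac12$. It satisfies $0\le\kappa\le\kappa(0)=1$.

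**Lemma 4 (Local Reweighting).** *There is an absolute $\varepsilon_0>0$ such that the following hold.*

*(a) Let $E(x,y,r)$ be symmetric in $x,y$. If $E(z+sx,z+sy,sr)$ has $C^N$ norm at most $\varepsilon_0$ on $\mathbb B^2\times[0,\frac12]$, then $Q_z^s(1+E)\in\mathcal C$.*

*(b) Let $|z-z'|>s$, and let $E(z+sx,z'+sy)$ have $C^N$ norm at most $\varepsilon_0$ on $\mathbb B^2$. Then $P(x,y)=f_z^s(x)f_{z'}^s(y)(1+E(x,y))$ satisfies*

$$P+P^{\intercal}+\frac{2}{s^3v_0}(Q_z^s+Q_{z'}^s)\in\mathcal C.$$

*Proof.* **Step 1: One dimension.** Let $I=[-\frac14,\frac14]$ and $g\in C^2(I^2)$, possibly complex valued. For $a\le b$ in $I$,

$$g(a,b)=g(-\tfrac14,\tfrac14)+\int_{-1/4}^a\partial_1g(a',\tfrac14)\,da'-\int_b^{1/4}\partial_2g(-\tfrac14,b')\,db'-\int_{-1/4}^a\int_b^{1/4}\partial_1\partial_2g(a',b')\,db'da'.$$

The trace $J\cap I$ equals $I$ with probability $\frac18$. It equals $[a',\frac14]$, $[-\frac14,b']$ and $[a',b']$ with densities $\frac12da'$, $\frac12db'$ and $da'db'$, respectively. In these four cases, define $\xi_g(J)$ to be

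$$8g(-\tfrac14,\tfrac14),\qquad2\partial_1g(a',\tfrac14),\qquad-2\partial_2g(-\tfrac14,b'),\qquad-\partial_1\partial_2g(a',b'),$$

and set $\xi_g(J)=0$ otherwise. Then

$$\mathbb E[\xi_g(J)\mathbf 1(a,b\in J)]=g(a,b),\qquad|\xi_g|\le8\|g\|_{C^2}.\tag{8}$$

**Step 2: Claim (a).** We may take $z=0$ and $s=1$. Extend $\tau E$ to a symmetric $C^N$ function on $\mathbb R^7$, supported in a fixed compact set, with norm at most $C\varepsilon_0$. Fourier inversion in the variables $(x+y,x-y,r)$ gives

$$\tau E=\int\Phi(u,v,w)\,e^{iu\cdot(x+y)}\cos(v\cdot(x-y))\,e^{iwr}\,du\,dv\,dw,$$

with $|\Phi|\le C\varepsilon_0(1+|u|+|v|+|w|)^{-N}$.

Write $u=\beta_1\omega_1$ and $v=\beta_2\omega_2$ in polar coordinates, and put

$$g_1=e^{i\beta_1(a+b)},\qquad g_2=\cos(\beta_2(b-a)),\qquad g_3=(1+iw(b-a))e^{iw(b-a)}.$$

Evaluate $g_l$ at the numbers $\omega_l\cdot x$ and $\omega_l\cdot y$, taken in increasing order. Then $g_1$ and $g_2$ are the first two oscillating factors. The average of $g_3$ over $\omega_3$ is the third, by the turning bands identity [13]:

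$$\frac1r\int_0^r(1+iw\zeta)e^{iw\zeta}\,d\zeta=e^{iwr}.$$

Define

$$\xi=(4\pi)^2\operatorname{Re}\int_{\mathbb R}\int_0^\infty\!\!\int_0^\infty\Phi(\beta_1\omega_1,\beta_2\omega_2,w)\prod_{l=1}^3\xi_{g_l}(J_l)\;\beta_1^2\beta_2^2\,d\beta_1\,d\beta_2\,dw.$$

The integrand has modulus at most $C\varepsilon_0(1+\beta_1+\beta_2+|w|)^{11-N}$, which is integrable for $N=15$. Hence $|\xi|\le1$ for small $\varepsilon_0$. Independence and (8) give $\mathbb E[\xi\mathbf 1(x,y\in T)]=\tau E$ on $\mathbb B^2$. Since $\ell$ is independent of $(\xi,T)$,

$$v_0Q_0^1(1+E)=\mathbb E[(1+\xi)\mathbf 1(x,y\in U)]\in\mathcal C.$$

**Step 3: Claim (b).** Let $U'$ be an independent copy of $U$, and set $S=z+sU$ and $S'=z'+sU'$. Extend the rescaled $E$ as above, and expand it in the functions $e^{iu\cdot x}e^{iv\cdot y}$. Write $u=\beta_1\omega_1$ and $v=\beta_2\omega_1'$. Apply (8) at $a=b$ to $J_1$ with $g=e^{i\beta_1a}$, and to $J_1'$ with $g=e^{i\beta_2a}$. The other factors of $U$ and $U'$ are independent of these two. After normalization, we obtain $\xi$ with

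$$\mathbb E[\xi\,\mathbf 1_S(x)\mathbf 1_{S'}(y)]=\mathbb P(x\in S)\,\mathbb P(y\in S')\,E(x,y).$$

This time the integrand is bounded by $C\varepsilon_0(1+\beta_1+\beta_2)^{8-N}$, so again $|\xi|\le1$ for small $\varepsilon_0$.

The sets $S$ and $S'$ are disjoint. Hence $(s^3v_0)^2$ times the kernel in (b) equals

$$\mathbb E\big[(1+\xi)\mathbf 1(x,y\in S\cup S')+(1-\xi)\big(\mathbf 1(x,y\in S)+\mathbf 1(x,y\in S')\big)\big],$$

which lies in $\mathcal C$. ∎

### A.3 Proof of Lemma 2

We choose $s\le\frac18$, $\delta>0$, $R\ge2$ and $\varepsilon\le1$, in this order. Write $w(z)=F(z,z,0)$. By (i), at each fixed scale $s'$, the rescaled $C^N$ norm of $F/w(z)-1$ on $(z+s'\mathbb B)^2\times[0,s'/2]$ tends to zero with $\varepsilon$, uniformly in $z$ and $F$.

**Step 1: Split the kernel.** Put $k_1(r)=k(r)-\delta\kappa(r)-\delta\kappa(r/s)$. Given $s$, take $\delta$ so small that $k_1$ satisfies (5) and $\|k-k_1\|_{C^N}\le\frac12\min_{[0,1/2]}k$. Then $k/2\le k_1\le k$, and $|k_1^{(n)}|\le Ck_1$ for $n\le N$, with $C$ depending only on $k$.

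The standard mixture representation [14] gives

$$k_1(r)=\int_0^\infty\chi(r/\zeta)\,\frac\zeta3\big(k_1''(\zeta)-\zeta k_1'''(\zeta)\big)\,d\zeta\in\mathcal C.$$

Indeed, both sides vanish at infinity and have the same second derivative.

Now write

$$k=\delta\kappa(r)+\delta\kappa(r/s)+(1-\tfrac1R)k_1(r)\kappa(r/R)+g(r),\tag{9}$$

where $g(r)=k_1(r)\,[1-(1-\frac1R)\kappa(r/R)]$. The bracket lies between $1/R$ and $C(1+r)/R$, and its derivatives of orders $1,\dots,N$ are bounded by $C/R$. Consequently,

$$0<g\le C(1+r)k/R,\qquad|g^{(n)}|\le Cg\quad(n\le N),\tag{10}$$

with $C$ depending only on $k$.

Split $gF=G_{\rm near}+G_{\rm far}$, where

$$G_{\rm near}=gF\,D(x-y),\qquad D(x-y)=\iint_{|z-z'|\le s}f_z^s(x)f_{z'}^s(y)\,dz\,dz'.$$

By (7), $G_{\rm far}$ is the same expression with $|z-z'|>s$.

**Step 2: The main term.** By (7) and Lemma 4(a) at scale $R$, we have $\kappa(r/R)F\in\mathcal C$ for small $\varepsilon$. Taking the product with $k_1$ gives

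$$k_1(r)\kappa(r/R)F\in\mathcal C.\tag{11}$$

**Step 3: The far term.** For $|z-z'|>s$, put $W(z,z')=g(|z-z'|)F(z,z',|z-z'|)$. Let $x=z+s\tilde x$ and $y=z'+s\tilde y$ with $\tilde x,\tilde y\in\mathbb B$. Then

$$r=s\,\big|(z-z')/s+\tilde x-\tilde y\big|\ge s/2,$$

so the derivatives of $r$ of orders $1,\dots,N$ in $(\tilde x,\tilde y)$ are $O(s)$. By (i) and (10), $gF=W(z,z')(1+E)$, where $E$ has rescaled $C^N$ norm at most $Cs$ and $C$ depends only on $k$. Fix $s$ so that $Cs\le\varepsilon_0$.

Integrate the kernel of Lemma 4(b) against $\frac12W(z,z')$ over $|z-z'|>s$. By symmetry, this gives

$$G_{\rm far}+\frac2{s^3v_0}\int\Big(\int_{|z'-z|>s}W(z,z')\,dz'\Big)Q_z^s\,dz\in\mathcal C.$$

By (ii) and (10), $W(z,z')\le CL(1+|z-z'|)^{-4}w(z)/R$, which is integrable in $z'$. Since $Q_z^s\in\mathcal C$, there is $C_1=C_1(k,L,s)$ such that

$$G_{\rm far}+\frac{C_1}R\int w(z)Q_z^s\,dz\in\mathcal C.$$

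For large $R$ and small $\varepsilon$, Lemma 4(a) also gives

$$\delta\kappa(r/s)F-\frac{C_1}R\int w(z)Q_z^s\,dz=\delta\int w(z)Q_z^s\Big(\frac F{w(z)}-\frac{C_1}{\delta R}\Big)dz\in\mathcal C.$$

Adding these two kernels yields

$$\delta\kappa(r/s)F+G_{\rm far}\in\mathcal C.\tag{12}$$

**Step 4: The near term.** The function $D$ is smooth and even. It vanishes for $|x-y|>3s/2$, and $3s/2<\frac14$. Let $\tilde\kappa$ be smooth and positive on $[0,\frac12]$ and equal to $\kappa$ on $[0,\frac14]$. Then

$$\delta\kappa(r)F+G_{\rm near}=\delta\kappa(r)F\Big(1+\frac{g(r)D(x-y)}{\delta\tilde\kappa(r)}\Big).$$

By (10), the fraction has $C^N$ norm at most $C(k,s)/(\delta R)$ for $r\le\frac12$. For large $R$ and small $\varepsilon$, (7) and Lemma 4(a) at scale 1 therefore give

$$\delta\kappa(r)F+G_{\rm near}\in\mathcal C.\tag{13}$$

By (9), $kF$ is a nonnegative combination of the kernels in (11), (12) and (13). ∎

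### A.4 Proof of Theorem 1

Rescale so that $\theta=1$, and write $c=c_\alpha\le\frac12$. Constants depend only on $\alpha$ unless stated otherwise. We choose a large $t_0\ge1$ first, and then a small $c$.

**Step 1: Separate the scales.** Extend $h$ to $\mathbb R^3$ by McShane's formula $h(x)=\min_i(h_i+c|x-x_i|^\alpha)$, which preserves the Hölder bound. Fix a smooth probability density $\phi$ supported in the unit ball, and put

$$h_t(x)=\int h(y)\,t^3\phi(t(x-y))\,dy.$$

Then $h_t$ obeys the same Hölder bound, and $h_t\to h$ as $t\to\infty$. Every derivative of the mollifier in $x$ or $t$ has integral zero, so $h(y)$ can be replaced by $h(y)-h(x)$ in the differentiated integral. This gives

$$|\partial_x^\gamma\partial_t^jh_t|\le Cc\,t^{|\gamma|-j-\alpha}\qquad(j\le1,\ |\gamma|\le N,\ |\gamma|+j\ge1).\tag{14}$$

With $\Lambda=\alpha/\Gamma(1-\alpha)$, define

$$\psi_t(r)=\Lambda\int_0^t(1-e^{-\beta r})\beta^{-1-\alpha}\,d\beta,\qquad\rho_t=e^{-\psi_t}.$$

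The integral over $(0,\infty)$ gives $r^\alpha$. Hence

$$0\le r^\alpha-\psi_t(r)\le\frac\Lambda\alpha t^{-\alpha},\qquad|\psi_t^{(n)}(r)|\le\frac{\Lambda\,t^{n-\alpha}}{n-\alpha}\quad(n\ge1).\tag{15}$$

Write $p_t=\sigma(2h_t)$ and $H_t(x,y)=h_t(x)+h_t(y)$.

**Step 2: Paint the fine scales.** Put $\lambda=\frac12\Lambda t^{-1-\alpha}$ and $\eta=\partial_tH_t/(2\lambda)$. Define

$$A=\lambda e^{-tr}(1+\eta)\,\sigma(H_t-\psi_t),\qquad B=\lambda e^{-tr}(1-\eta)\,\sigma(-H_t-\psi_t).$$

On the diagonal these kernels satisfy (3). Since $\sigma(\pm H_t-\psi_t)=\rho_t/(\rho_t+e^{\mp H_t})$, the right side of (4) is

$$-2\lambda\rho_t+2\lambda e^{-tr}\rho_t=-\rho_t\,\partial_t\psi_t=\partial_t\rho_t.$$

So (4) holds.

After dilating space by $t$, the two kernels become $\lambda e^{-r}F_\pm$, where

$$F_\pm(x,y,r)=\big(1\pm\eta(\tfrac xt,\tfrac yt)\big)\,\sigma\big(\pm H_t(\tfrac xt,\tfrac yt)-\psi_t(\tfrac rt)\big).$$

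By (14), the rescaled $\eta$ has $C^N$ norm at most $Cc$. In particular, $F_\pm>0$ for small $c$. By (14) and (15), the argument of $\sigma$ has derivatives of orders $1,\dots,N$ bounded by $Ct^{-\alpha}$. Every derivative of $\log\sigma$ of positive order is bounded on $\mathbb R$. Hence the derivatives of $\log F_\pm$ of orders $1,\dots,N$ are bounded by $C(c+t^{-\alpha})$.

Once this bound is at most $\frac16$, we have $e^{-r}F_\pm(x,y,r)\le e^{-r/2}F_\pm(x,x,0)$ at $r=|x-y|$. Thus (ii) holds with an absolute $L$. Applying Lemma 2 with $k=e^{-r}$, we can fix $t_0$ such that $A,B\in\mathcal C$ for all $t\ge t_0$ and all sufficiently small $c$.

**Step 3: Realize the coarsest scale.** Write $\psi,\rho,H$ for the values at $t_0$, and put

$$k=\frac{2\rho}{1+\rho}=2\sigma(-\psi)=1-\tanh(\psi/2).$$

We check that $k$ is admissible. By (15), $k\le Ce^{-r^\alpha}$ and the derivatives of $\log k$ of positive order are bounded. Differentiating twice gives

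$$\frac{k''}r=\tfrac12\operatorname{sech}^2(\psi/2)\,\frac{\tanh(\psi/2)}r\,(\psi')^2+\frac{v(r)}r,\qquad v=-\tfrac12\operatorname{sech}^2(\psi/2)\,\psi''.$$

The functions $\psi'$, $-\psi''$ and $\operatorname{sech}^2(\psi/2)$ are positive and nonincreasing. So is $\tanh(\psi/2)/r$, because $\tanh(\psi/2)$ is concave and vanishes at 0. Therefore

$$k''-rk'''=-r^2(k''/r)'\ge v(r)>0\qquad(r>0).$$

At $r=0$ the left side equals $v(0)>0$. This proves (5).

Take the time-independent choices $\lambda=1$, $A=k\,\sigma(H)$ and $B=k\,\sigma(-H)$. They satisfy (3) with $\dot h=0$. Since $\sigma(\pm H)e^{\mp H}=\sigma(\mp H)$,

$$A(\rho+e^{-H})+B(\rho+e^H)=k(1+\rho)=2\rho,$$

so (4) holds with $\dot\rho=0$.

Because $\log\sigma$ is 1-Lipschitz and $c\le\frac12$,

$$k(r)\,\sigma(\pm H(x,y))\le Ce^{-r^\alpha/2}\,\sigma(\pm H(x,x)).$$

Thus (ii) holds with $L$ independent of $c$. By (14), the derivatives of $\log\sigma(\pm H)$ of orders $1,\dots,N$ are bounded by $C(t_0)\,c$. For small $c$, Lemma 2 gives $A,B\in\mathcal C$. Lemma 1(b) then shows that $(p_{t_0},\rho_{t_0})$ is realizable on $V$.

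**Step 4: Pass to the limit.** By Step 2 and Lemma 1(a), $(p_t,\rho_t)$ is realizable on $V$ for every $t\ge t_0$. The laws on $\{0,1\}^d$ form a compact set. Any limit point of these realizations as $t\to\infty$ has marginals $p$ and correlations $e^{-r_{ij}^\alpha}$. The choices of $t_0$ and $c$ depended only on $\alpha$. ∎

### A.5 Proof of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Let $i\in\{1,3\}$. By (1) and the Fréchet bound, both $\mathbb P(Y_i=0,Y_2=1)$ and $\mathbb P(Y_i=1,Y_2=0)$ are at most

$$\Delta_i:=\nu_i\nu_2(\rho_{i2}^{-1}-\rho_{i2}).$$

The covariance of two indicators is at least minus the product of their means. Apply this to $1-Y_1$ and $1-Y_3$ given $Y_2=1$, and to $Y_1$ and $Y_3$ given $Y_2=0$. We obtain

$$\mathbb E\operatorname{Cov}(Y_1,Y_3\mid Y_2)\ge-\Delta_1\Delta_3\Big(\frac1{p_2}+\frac1{\bar p_2}\Big)=-\frac{\Delta_1\Delta_3}{\nu_2^2}.$$

Conditional expectations given a binary variable are affine in that variable, so the left side equals $\nu_1\nu_3(\rho_{13}-\rho_{12}\rho_{23})$. Dividing by $\nu_1\nu_3\rho_{12}\rho_{23}$ gives the claim. ∎

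*Proof of Theorem 2.* For (a), put $z=\theta^{-\alpha}$. Lemma 3 gives

$$1-e^{-(2^\alpha-2)z}\le(e^{2z}-1)^2,$$

which fails for all small $z>0$. Under SLD, put $y=e^{-1/\theta^2}$. The inequality becomes $1-y\le(y^{-1}-1)^2$, that is, $y^2+y\le1$. Hence $\theta\le(\log\frac{1+\sqrt5}2)^{-1/2}<1.45$.

For (b), any five points of the plane determine an angle of at least $108^\circ$. Indeed, either they form a convex pentagon, or one lies in a possibly degenerate triangle formed by three others.

Suppose that a square of side $\theta/3$ contains five uncertain pixels. Label three of them so that such an angle has its vertex at pixel 2. Then $r_{13}^2\ge r_{12}^2+r_{23}^2+0.6\,r_{12}r_{23}$. All squared distances are at most $2\theta^2/9$, so $z:=r_{12}r_{23}/\theta^2$ lies in $(0,\frac29]$. Since $e^u-1\le1.12u$ on $[0,\frac29]$, Lemma 3 yields

$$0.29z\le1-e^{-0.3z}\le1.12^2z^2<0.28z,$$

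a contradiction.

To attain four, take the corners of an axis-parallel rectangle. Let $(X_0,X_1)$ and $(X_0',X_1')$ be independent pairs of fair signs, whose correlations are the kernel values at the width and the height. Give the corners the labels $(1+X_uX_v')/2$, and make all other pixels deterministic. The Gaussian kernel factors over coordinates, so this mask satisfies SLD. ∎

### A.6 Proof of Theorem 3

Steps 1 and 2 prove the upper bound, and Steps 3 and 4 prove the lower bound.

**Step 1: A large block is often constant.** Let $Y$ realize amplitude $a$. By (2), $4a\le2\operatorname{artanh}(2a)\le1/\theta$. With $\nu^2=\frac14-a^2$,

$$\mathbb P(Y_i\ne Y_j)=(p_i-p_j)^2+2\nu^2(1-e^{-r_{ij}/\theta})\le r_{ij}/\theta.$$

If pixel $j$ is the midpoint of pixels $i$ and $l$, at distance $r\ge1$ from each, then

$$\begin{aligned}\mathbb P(Y_i=Y_l\ne Y_j)&=\tfrac12\big[\mathbb P(Y_i\ne Y_j)+\mathbb P(Y_j\ne Y_l)-\mathbb P(Y_i\ne Y_l)\big]\\&\le4a^2+\nu^2(1-e^{-r/\theta})^2\le\frac{r^2}{2\theta^2}.\end{aligned}$$

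Let $n$ be the largest power of two not exceeding $\theta/(12\sqrt{\log_2\theta})$, and consider the block $\{0,\dots,n\}^2$. Its four corners agree except with probability at most $3n/\theta$.

For $\ell=n/2,n/4,\dots,1$, the block has at most $3(n/\ell)^2$ points in $\ell\mathbb Z^2\setminus2\ell\mathbb Z^2$. Each is the midpoint of two block points in $2\ell\mathbb Z^2$, at distance at most $\sqrt2\ell$ from it. A union bound gives

$$\mathbb P(Y\text{ is not constant on the block})\le\frac{3n}\theta+\frac{3n^2\log_2n}{\theta^2}\le\frac12.$$

**Step 2: Test against the checkerboard.** Let $Z=\sum_{0\le u,v<n}(-1)^{u+v}Y_{(u,v)}$. Then $\mathbb EZ=an^2$, and $Z=0$ when the block is constant. Cauchy–Schwarz gives $(\mathbb EZ)^2\le\frac12\mathbb EZ^2$, so $a^2n^4\le\operatorname{Var}Z$.

The planar spectral density of $e^{-r/\theta}$ is $(2\pi\theta)^{-1}(\theta^{-2}+|\xi|^2)^{-3/2}$. Hence

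$$\operatorname{Var}Z\le\frac1{2\pi\theta}\int_{\mathbb R^2}\frac{|D_n(\xi_1)D_n(\xi_2)|^2}{|\xi|^3}\,d\xi,\qquad D_n(\zeta)=\sum_{u=0}^{n-1}(-1)^ue^{iu\zeta}.$$

Since $n$ is even, $|D_n(\zeta)|=|\sin(n\zeta/2)/\cos(\zeta/2)|$. On $[-\frac\pi2,\frac\pi2]^2$ the numerator is therefore at most $4\min(1,n^2|\xi|^2)$, and this region contributes $O(n)$ to the integral.

The numerator integrates to $4\pi^2n^2$ over each period cell. With the central square removed, the suprema of $|\xi|^{-3}$ over the cells are summable. So the rest contributes $O(n^2)$. We conclude that $a^2n^4\le Cn^2/\theta$, and therefore $a\le C\theta^{-3/2}\sqrt{\log\theta}$.

**Step 3: Generate the mean with one disc.** We work with signs $X_i=2Y_i-1$. Let $M=\lceil3\theta\rceil$, and let $z$ be uniform on $[-M,M]^2$. Let $\varsigma$ be a sign with $\mathbb E(\varsigma\mid z)=\cos(\pi(z_1+z_2))$, so that $\mathbb E\varsigma=0$. For a radius $\ell\in[\theta,2\theta]$, set

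$$X_i=\varsigma\,\big(2\cdot\mathbf 1(|x_i-z|\le\ell)-1\big).$$

The Fourier transform of a disc gives

$$\mathbb EX_i=m_0b_i,\qquad m_0=\frac{\ell\,\mathrm J_1(\sqrt2\pi\ell)}{\sqrt2M^2},$$

where $\mathrm J_1$ is the Bessel function. Since $\mathrm J_1(x)=\sqrt{2/(\pi x)}\cos(x-\frac{3\pi}4)+O(x^{-3/2})$, we can choose $\ell$ so that $m_0\ge c\,\theta^{-3/2}$.

Computing the symmetric difference of two discs gives

$$\mathbb EX_iX_j=K_0(r_{ij}/\theta),\qquad K_0(t)=1-M^{-2}\int_0^{\theta t}\sqrt{4\ell^2-\zeta^2}\,d\zeta.$$

Here $r_{ij}/\theta\le\frac12$, and the $C^3$ norm of $K_0$ on $[0,\frac12]$ is bounded by an absolute constant.

**Step 4: Correct the second moments.** For $\epsilon\in(0,\frac12)$, put

$$K_1(t)=\frac{e^{-t}-\epsilon K_0(t)}{1-\epsilon},\qquad K_2(t)=(tK_1(t))'.$$

On $[0,\frac12]$, the function $(1-t)e^{-t}$ is positive, with negative first derivative and positive second derivative. For a small absolute $\epsilon$, the same holds for $K_2$, and $K_2(0)=1$. Extend $K_2$ along its tangent at $\frac12$ until it reaches zero, and by zero afterwards. As in Pólya's criterion, this convex function is a probability mixture of triangles $(1-t/\zeta)_+$.

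Each triangle is the correlation of the process that places independent fair signs on a randomly shifted partition of $\mathbb R$ into intervals of length $\zeta$. Evaluate the mixed process at $\omega\cdot x_i/\theta$, with $\omega$ uniform on the unit sphere of $\mathbb R^3$. This gives a centered sign field with correlation $t^{-1}\int_0^tK_2=K_1(t)$ at $t=r_{ij}/\theta$.

Use the field of Step 3 with probability $\epsilon$, and this field otherwise. The mixture has means $\epsilon m_0b_i$ and second moments $e^{-r_{ij}/\theta}$.

Finally, put $m=\epsilon m_0/(1-\epsilon m_0)$, and replace the field by the deterministic pattern $b$ with probability $m^2$. The resulting field satisfies

$$\mathbb EX_i=\big(m^2+(1-m^2)\epsilon m_0\big)b_i=mb_i,\qquad\operatorname{Cov}(X_i,X_j)=(1-m^2)e^{-r_{ij}/\theta}.$$

It realizes the amplitude $a=m/2\ge\epsilon m_0/2$, which proves the lower bound. ∎

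## Appendix B: Discussion on SLD and Related Models

**Consequences for RankSEG.** Theorem 2 does not bear on the measured improvements in [3]. It shows that the covariance used there should be read as a working model, since no mask distribution has those moments for softmax outputs at $\theta=300$. The convolution formula in [3] needs only a translation-invariant kernel, and its $O(d)$ variance bound needs only a summable one. Both therefore carry over to $\mathcal K_{\alpha,\theta}$ with $\alpha<1$, and under the hypothesis of Theorem 1 they describe an actual distribution.

**Sharp boundaries.** The necessary condition (2) is restrictive for sharp probability maps. Adjacent probabilities 0.1 and 0.9 already force $\theta<1$. Keeping a large bandwidth then requires a different model, such as a correlation that also depends on $p$. For example, thresholding one uniform variable per cell of a Poisson mosaic realizes $e^{-r_{ij}/\theta}e^{-|h_i-h_j|}$ for every $p$. This construction is of the type studied by Oman and Zucker [17].

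**Other realizability results.** Emery and Lantuéjoul [15] characterize the moments of fields with a prescribed set of values through infinite families of inequalities. Kuna, Lebowitz and Speer [16] give sufficient conditions for point processes at low density. Theorem 1 concerns a specific family of kernels, but its condition involves only pairs of pixels. It allows arbitrary probability levels and correlations between neighbors arbitrarily close to one.
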